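\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\x{{\bf x}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\err{{\rm err}}
\def\Cov{{\rm Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Spherical perceptron with limited errors:\\ reaching the storage capacity in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

A spherical perceptron that may store a fraction $f$ of its patterns incorrectly has a larger capacity than an error-free one, but training it is NP-hard in the worst case. We show that for Gaussian patterns and small $f$ all of the extra capacity can be reached efficiently. There is an absolute constant $f_0>0$ such that, for every margin $\kappa\geq0$ and every $0<f\leq f_0$, a polynomial-time algorithm stores the patterns at every load below the storage capacity. The main step is to prove that in this range the zero-temperature Parisi problem has an optimizer with continuous replica symmetry breaking and no overlap gap, as proposed by Gy\"orgyi and Reimann. We also determine the distribution of stabilities of all optimal memories. It has a pseudogap that is linear for $\kappa>0$ and quadratic for $\kappa=0$. Finally, we show that for large $\kappa$ and suitable $f$ close to one, stable algorithms fail strictly below the capacity.

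\vspace*{0.2in}\noindent{\bf Index Terms: Perceptron with errors; storage capacity; replica symmetry breaking; polynomial-time algorithms}.

\section{Introduction}

The number of random patterns that a spherical perceptron can store with margin $\kappa\geq0$ was predicted by Gardner \cite{Gar} and established in \cite{ST}. That problem is convex, so the weights can be found efficiently whenever they exist. Gardner and Derrida \cite{GD} asked what happens when a fraction $f$ of the patterns may be stored incorrectly. One must then also decide which patterns to give up. At $\kappa=0$ this is the densest hemisphere problem, which is NP-hard \cite{JP}.

Stojnic \cite{Sto} proved that the prediction of \cite{GD} is an upper bound on the capacity with errors, and found numerically that a refined bound is lower in part of the range. His paper ends by asking whether weights achieving this capacity can be computed, and notes that with errors even $\kappa\geq0$ may be difficult. Since then, the free energy of the perceptron has been expressed by a Parisi variational formula \cite{OAI}, and a large class of algorithms has been analyzed \cite{MZ,HSS}. The two theories meet when the optimal Parisi order parameter is strictly increasing above its smallest overlap. This \emph{no overlap gap} property is an assumption in the optimality results of \cite{Mon,ES,MZ}. To our knowledge it has not been proved for the perceptron with errors at any $f>0$.

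We prove it for all $\kappa\geq0$ and all $f$ up to an absolute constant $f_0$, and so answer Stojnic's question in that range. Our main result, Theorem \ref{thm:main}, gives a threshold $\alpha_*(\kappa,f)$ for the number of patterns per weight. \emph{Above it no suitable weights exist, and below it a polynomial-time algorithm finds them}, both with high probability. The constant $f_0$ is not computed, but for each fixed $f\leq f_0$ the statement is exact.

The proof rests on the following picture. When $f$ is small, few patterns are on the border between being stored and being given up. These patterns behave like the spins of a zero-temperature Sherrington--Kirkpatrick (SK) model whose external field has a flat distribution. For that model we prove a convexity inequality, which strengthens a crossing property discovered by Lopatto \cite{Lop} and is robust enough to transfer to the perceptron. A fixed point argument then constructs the order parameter.

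Sections \ref{sec:setup} and \ref{sec:known} give the setup and the known results, including the two theorems on which we rely. Section \ref{sec:match} reduces the problem to a system of stationarity equations. Section \ref{sec:sk} proves the SK inequality. Section \ref{sec:reach} solves the system and draws the consequences. Section \ref{sec:large} treats large error fractions, and Section \ref{sec:conc} concludes.

\section{Mathematical setup of a perceptron with errors}\label{sec:setup}

Let $H$ be an $m\times n$ matrix of independent standard normal variables, with $m=\lfloor\alpha n\rfloor$. We call $\alpha$ the load. The rows $H_i$ are the patterns, multiplied by their labels. For a unit vector $\x$, the stability of pattern $i$ is $H_i\x$. The storage problem is
\begin{equation}
\mbox{find }\x\mbox{ with}\quad \|\x\|_2=1,\qquad \err(\x):=\frac1m\#\{i:H_i\x<\kappa\}\leq f.\label{eq:prob}
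\end{equation}
The parameters $\alpha,\kappa,f$ are fixed as $n\to\infty$. Algorithms may depend on them and may be randomized. ``With high probability'' means with probability tending to one, and $o_P(1)$ denotes a term tending to zero in probability. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $Z$ for a standard normal variable, and $W$ for a Brownian motion.

\section{Spherical perceptron with errors -- known results}\label{sec:known}

\subsection{Statistical mechanics}

The replica symmetric prediction of \cite{GD} for the capacity is
\begin{equation}
\Big(\int_{\kappa-L}^{\kappa}(\kappa-z)^2\varphi(z)\,dz\Big)^{-1},\qquad\mbox{where }\Phi(\kappa-L)=f.\label{eq:GD}
\end{equation}
Bouten \cite{Bou} found this solution unstable for every $f>0$. Whyte and Sherrington \cite{WS} argued that so is every solution with finitely many steps of symmetry breaking. Gy\"orgyi and Reimann \cite{GR} proposed a continuously increasing order parameter and computed it numerically. In a high-temperature, high-load limit they also found order parameters with a plateau at large margins. Their theory is built on the Parisi equation
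\begin{equation}
\partial_tu+\tfrac12\big(u_{yy}+\nu(t)u_y^2\big)=0\quad(0\leq t<1),\qquad u(1,\cdot)=g.\label{eq:pde}
\end{equation}

\subsection{Rigorous results -- bounds}

That (\ref{eq:GD}) bounds the capacity from above was shown in \cite{Sto} by Gaussian comparison. The full variational formula at positive temperature is recent. We only use its upper bound.

\begin{theorem}[\cite{OAI}]\label{thm:oai}
Let $\phi$ be bounded and Lipschitz, and let $d\x$ be the uniform probability measure on the unit sphere. Then, in probability,
\[
\frac1n\log\int e^{\sum_i\phi(H_i\x)}d\x\ \to\ \inf_{\mathsf m}\Big\{\alpha u^{\mathsf m}(0,0)+\frac12\int_0^1\Big(\frac1{\int_t^1\mathsf m}-\frac1{1-t}\Big)dt\Big\}.
\]
The infimum is over nondecreasing $\mathsf m:[0,1]\to[0,1]$, and $u^{\mathsf m}$ solves (\ref{eq:pde}) with $\nu=\mathsf m$ and $g=\phi$.
\end{theorem}

In \cite{OAI} the value $u^{\mathsf m}(0,0)$ is written in its equivalent stochastic control form. The theorem does not describe the minimizer. For the SK model the support of the minimizer is now understood \cite{Lop,Lop2,Chen,OAI2}. Those arguments use a terminal condition that is even and convex, and the one needed here is neither.

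\subsection{Rigorous results -- algorithms}

Incremental message passing was introduced in \cite{Mon} and adapted to the perceptron in \cite{ES}. We use the following general form.

\begin{theorem}[{\cite[Corollary 3.1]{MZ}}]\label{thm:mz}
Let $q\in(0,1)$, and let $F$ be smooth and Lipschitz with $\alpha\E F(W_q)^2=q$ and $\alpha\E F'(W_q)^2\leq1$. Let $(\phi_t)$ be progressively measurable for the filtration generated by $(W_r)_{q\leq r\leq t}$, with $\alpha\E\phi_t^2\leq1$ for all $t$. Then a polynomial-time algorithm produces a unit vector $\x$ such that the empirical distribution of the $H_i\x$ converges weakly, in probability, to the law of
\[
W_q+F(W_q)+\int_q^1(1+\phi_t)\,dW_t .
\]
\end{theorem}

\section{Matching the upper bound with an algorithm}\label{sec:match}

\subsection{The Parisi equation}

Let $\nu\geq0$ be nondecreasing, right-continuous and integrable on $[0,1)$, and let $g$ be $L$-Lipschitz. Equation (\ref{eq:pde}) is solved by the Cole--Hopf transform when $\nu$ is a step function, and by approximation in $L^1$ in general. Write $u_k=\partial_y^ku$. The following standard facts hold for step functions and pass to the limit.

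\begin{enumerate}
\item[(F1)] $|u_1|\leq L$. For a second such pair $(\tilde\nu,\tilde g)$, the maximum principle gives $\|u-\tilde u\|_\infty\leq\|g-\tilde g\|_\infty+\frac{L^2}2\|\nu-\tilde\nu\|_1$.
\item[(F2)] If $L\nu\leq T^{-1/2}$ on $[t,t+T]\subset[0,1)$, then $|u_k(t,\cdot)|\leq c_kLT^{(1-k)/2}$ for $k\geq1$, with absolute constants $c_k$. (Rescale to $L=T=1$ and apply Duhamel's formula inductively.)
\item[(F3)] If $\tilde\nu=\nu$, then $(u-\tilde u)(t,y)=\E(g-\tilde g)(X_1)$, where $X_t=y$ and $dX=\frac\nu2(u_1+\tilde u_1)dr+dW$. Here $|X_1-y|\leq L\int_t^1\nu+|W_1-W_t|$. Taking for $\tilde u$ a translate of $u$ shows that $u_1(t,y)\to g'(y_0)$ as $(t,y)\to(1,y_0)$, if $g$ is $C^1$ near $y_0$.
\item[(F4)] Let $\nu=0$ on $[0,q)$, and let $p$ solve $\partial_tp=\frac12p_{yy}-\nu(u_1p)_y$ with bounded data at time $q$. Then, with $\tilde Y_r=y+W_{t-r}$,
\[
p(t,y)=\E\Big[p(q,\tilde Y_q)\exp\int_{[q,t]}\big(u(t,y)-u(r,\tilde Y_r)\big)\,d\nu(r)\Big].
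\]
Indeed, $pe^{-\nu u}$ solves the heat equation between the jumps of $\nu$.
\end{enumerate}

By \emph{interpolation} we mean the Landau--Kolmogorov inequality. If $|d|\leq\epsilon$ and $s^N|d^{(N)}|\leq K$ on an interval of length $s$, and $\epsilon\leq K$, then $s^k|d^{(k)}|\leq C_N\epsilon^{1-k/N}K^{k/N}$ there for $k\leq N$. We apply it with $N$ large and with $K$ supplied by (F2).

From now on $u$ has the terminal condition
\[
g(y)=-\tfrac12\min(y_+,L)^2=\sup_z\{h(z)-\tfrac12(z-y)^2\},\qquad h(z)=-\tfrac{L^2}2{\bf 1}\{z>0\}.
\]
For $y\neq L$ the unique maximizer is $\tau(y)=y{\bf 1}\{y\notin(0,L)\}$, and $g'(y)=\tau(y)-y$. Put $\ell(t)=1+\int_t^1\nu$.

\begin{lemma}\label{lem:upper}
Let $\chi$ be bounded and Lipschitz, and define $g^\chi,u^\chi$ with $h+\chi$ in place of $h$. For every $\alpha>0$ and $\kappa\in\mathbb R$,
\[
\max_{\|\x\|_2=1}\frac1m\sum_i(h+\chi)(\kappa-H_i\x)\leq u^\chi(0,\kappa)+\frac1{2\alpha}\int_0^1\frac{dt}{\ell}+o_P(1).
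\]
\end{lemma}
\begin{proof}
First replace $h+\chi$ by a bounded Lipschitz function $\tilde h$. Apply Theorem \ref{thm:oai} with $\phi=\beta\tilde h(\kappa-\cdot)$. Take $\mathsf m=\nu/\beta$ before time $1-1/\beta$ and $\mathsf m=1$ afterwards. This is allowed for large $\beta$, since $(1-t)\nu(t)\to0$. At time $1-1/\beta$,
\[
\beta^{-1}u^{\mathsf m}(1-1/\beta,\kappa-y)=\beta^{-1}\log\E e^{\beta\tilde h(y+Z/\sqrt\beta)}\to\sup_z\{\tilde h(z)-\tfrac12(z-y)^2\}
\]
uniformly as $\beta\to\infty$. By (F1), the value of this $\mathsf m$, divided by $\alpha\beta$, tends to the asserted bound for $\tilde h$.

With high probability $\|H\|=O(\sqrt n)$, so the objective has a bounded Lipschitz constant. A cap of radius $\epsilon$ has measure at least $(c\epsilon)^n$. Hence the maximum exceeds $(m\beta)^{-1}\log\int e^{\sum\phi(H_i\x)}d\x$ by at most $O(\epsilon+\beta^{-1}\log(1/\epsilon))$. Let $\beta\to\infty$ and then $\epsilon\to0$.

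Finally take $\tilde h(z)=\chi(z)-\frac{L^2}2\min(1,z_+/\epsilon)$. It lies between $(h+\chi)(z)$ and $(h+\chi)(z-\epsilon)+O(\epsilon)$, so the lemma follows as $\epsilon\to0$.
\end{proof}

With $\chi=0$ and $\nu=0$, optimizing over $L$ recovers the bound (\ref{eq:GD}).

\subsection{Stationary order parameters}

Let $dY_t=\nu u_1(t,Y_t)dt+dW_t$ with $Y_0=\kappa$. Under an expectation, $u_k$ stands for $u_k(t,Y_t)$. It\^o's formula gives, along $Y$,
\begin{equation}
du_1=u_2\,dW,\qquad du_2=-\nu u_2^2\,dt+u_3\,dW,\qquad du_3=-3\nu u_2u_3\,dt+u_4\,dW.\label{eq:ito}
\end{equation}
So $M_t=Y_t+\ell u_1$ is a martingale with $dM=(1+\ell u_2)dW$. If $\PP(Y_1=L)=0$, then $M_1=\tau(Y_1)$ by (F3).

We call $(\alpha_*,q,L,\nu)$ \emph{stationary for} $(\kappa,f)$ if $q\in(0,1)$, the function $\nu$ is as above and vanishes on $[0,q)$, and
\begin{equation}
\alpha_*\ell^2\E u_1^2=q\ \mbox{ at }t=q,\qquad \alpha_*\ell^2\E u_2^2=1\ \mbox{ on }[q,1),\qquad \PP(Y_1>L)=\PP(Y_1\geq L)=f.\label{eq:stat}
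\end{equation}
The next lemma is the verification argument of \cite{Mon,ES,MZ} in our setting.

\begin{lemma}\label{lem:verify}
Let $(\alpha_*,q,L,\nu)$ be stationary for $(\kappa,f)$. Then
\begin{equation}
u(0,\kappa)+\frac1{2\alpha_*}\int_0^1\frac{dt}\ell=-\frac{L^2f}2.\label{eq:value}
\end{equation}
At any load $\alpha$ and any margin $\kappa'$,
\begin{equation}
\min_\x\err(\x)\geq f+\frac1{L^2}\Big(\frac1{\alpha_*}-\frac1\alpha\Big)\int_0^1\frac{dt}\ell-\frac{2|\kappa-\kappa'|}L-o_P(1).\label{eq:lb}
\end{equation}
At load $\alpha_*$, a polynomial-time algorithm produces $\x$ whose stabilities have the limiting law of $\kappa-\tau(Y_1)$.
\end{lemma}
\begin{proof}
Let $\Gamma=\E u_1^2$. By (\ref{eq:ito}) and (\ref{eq:stat}), $\Gamma(t)=\alpha_*^{-1}\int_0^t\ell^{-2}$ for $t\geq q$. Integrating by parts gives $\int_0^1\nu\Gamma=\alpha_*^{-1}\int_0^1\ell^{-1}-\Gamma(1)$. By It\^o's formula $u(0,\kappa)=\E g(Y_1)-\frac12\int_0^1\nu\Gamma$, and $\E g(Y_1)=-\frac12\Gamma(1)-\frac12L^2f$. This proves (\ref{eq:value}). Lemma \ref{lem:upper} and $|u_1|\leq L$ then give (\ref{eq:lb}).

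Apply Theorem \ref{thm:mz} with $F=\ell(q)u_1(q,\kappa+\cdot)$ and $\phi_t=\ell u_2(t,Y_t)$. The limit variable is $M_1-\kappa$. Replace $\x$ by $-\x$.
\end{proof}

It remains to solve (\ref{eq:stat}). The difficulty is that $\nu$ has to be nondecreasing.

\section{A convexity inequality for the Sherrington--Kirkpatrick equation}\label{sec:sk}

The function $g$ has a convex corner at $y=L$, which separates the stored patterns from the discarded ones. In this section we study such a corner on its own.

Fix an absolute constant $A\geq2$ with $A^2/6-(\frac12+6c_2)A\geq\frac12$. Below, $c$ and $C$ are positive constants depending only on $A$, and $s=\sqrt{1-t}$. Let $\mu$ be nondecreasing and right-continuous, with
\begin{equation}
\mu=0\ \mbox{ on }[0,q),\qquad 0\leq\mu(t)\leq A/s.\label{eq:mu}
\end{equation}
Let $v$ solve (\ref{eq:pde}) with coefficient $\mu$ and $v(1,x)=|x|$. By (F2), $|v_k|\leq c_k(4A/s)^{k-1}$. Let $P$ solve $\partial_tP=\frac12P_{xx}-\mu(v_1P)_x$ with the flat initial condition $P(q,\cdot)=1$. Put
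\[
I_0=\int v_2^2P\,dx,\qquad I_1=\int(v_3^2-2\mu v_2^3)P\,dx,\qquad I_2=\int(v_4^2-12\mu v_2v_3^2+6\mu^2v_2^4)P\,dx.
\]
Where $\mu$ is constant, $I_1$ and $I_2$ are the first two time derivatives of $I_0$.

\begin{lemma}\label{lem:sk}
For $q\leq t<1$:
\begin{enumerate}
\item[(a)] $P(t,0)\leq P(t,x)\leq\min\{1,P(t,0)e^{A|x|/s}\}$, and $|v_k|\leq Cs^{1-k}e^{-cx^2/s^2}$ for $k=2,3,4$. Moreover $I_0\asymp P(t,0)/s$.
\item[(b)] $s^4I_2\geq cI_0$.
\item[(c)] If $\mu(t)=A/s$, then $s^2I_1\leq-I_0$.
\end{enumerate}
\end{lemma}

For a diffusion started at the origin, Lopatto \cite{Lop} proved that $I_1=0$ implies $I_2>0$. The shape inequalities for $v$ and $V$ in Step 1 and the covariance identity in Step 2 come from that work and its zero-temperature sequel \cite{Chen}. We rederive them for completeness. The new points are Steps 3 and 4, which use the flat initial condition. In particular, (b) is quantitative and holds whatever the value of $I_1$. Both features are needed at $\kappa=0$.

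\begin{proof}
Fix $t$. In Steps 1--4 we replace $\mu$ by a bounded nondecreasing step function satisfying (\ref{eq:mu}), with the same value at $t$. We also replace $|x|$ by $\beta^{-1}\log\cosh\beta x$ with $\beta>\max\mu$. The Feynman--Kac formula for the differentiated equation then gives $v_2\asymp e^{-2\beta|x|}$ and $v_k=O(e^{-2\beta|x|})$ for $k\geq2$, with constants depending on the approximation. This justifies the maximum principles and integrations by parts below.

\emph{Step 1: shape inequalities.} Define
\[
z=-\frac{v_3}{2v_2},\qquad\gamma=\mu v_2,\qquad j=z_x-\gamma,\qquad\eta=zj-j_x,\qquad\xi=2zj+j_x.
\]
The functions $z,\eta,\xi$ are odd, and $\gamma_x=-2z\gamma$. Let $\mathcal L=-\partial_t-\frac12\partial_{xx}-(\mu v_1-2z)\partial_x$. Between the jumps of $\mu$, differentiation gives $\mathcal Lz=2z\gamma$ and
\begin{equation}
\mathcal Lj=-(\gamma+2j)j,\qquad\mathcal L\eta=3zj^2-(\gamma+5j)\eta,\qquad\mathcal L\xi=12zj(\gamma+j)-4(\gamma+2j)\xi.\label{eq:back}
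\end{equation}
At time $1$ we have $j=(\beta-\mu)v_2$, $\eta=3zj$ and $\xi=0$. Going backward through a jump of size $\Delta$ adds $\Delta v_2$ to $j$, adds $3\Delta zv_2$ to $\eta$, and leaves $\xi$ unchanged. The maximum principle therefore gives, in this order,
\[
j>0,\qquad z\geq0,\qquad\eta\geq0,\qquad\xi\geq0\qquad(x\geq0).
\]

Write $P=e^{\mu v-V}$. The even function $V$ starts from $0$, increases by $\Delta v$ at a jump, and solves $\partial_tV=\frac12(V_{xx}-V_x^2)$ in between. The operator $\partial_t-\frac12\partial_{xx}+V_x\partial_x$ maps $V_{xx}$ to $-V_{xx}^2$ and $V_{xxx}$ to $-3V_{xx}V_{xxx}$. Also
\[
\big(\partial_t-\tfrac12\partial_{xx}+\mu v_1\partial_x+2\mu v_2\big)P_x=-\mu v_3P.
\]
Since $v_2>0$ and $v_3\leq0$ for $x\geq0$, we obtain
\[
V_{xx}\geq0,\qquad V_{xxx}\leq0,\qquad P_x\geq0,\qquad P\leq1\qquad(x\geq0).
\]
In particular $0\leq V_x\leq\mu v_1$, which gives the bounds on $P$ in (a).

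\emph{Step 2: a covariance identity.} Let $\langle\cdot\rangle$ be the average on $x>0$ with density proportional to $v_2^2P$. Put
\[
N_0=z-\mu v_1=\int_0^xj,\qquad N=N_0+V_x,\qquad\mbox{so that }\ 0\leq N_0\leq N\leq z.
\]
The density has logarithmic derivative $-3z-N$. So $\mathcal DG:=G_x-(3z+N)G$ has mean zero for odd $G$. Set
\[
\Theta=2z^2-\gamma,\quad\Psi=z^2+Nz-j,\quad\Omega=z^2+\gamma,\quad U=\tfrac12\Omega-j,\quad\Xi=\tfrac12(\Omega+N^2-V_{xx})-2U,
\]
and $\delta=-\langle\Theta\rangle$, $\bar j=\langle j\rangle$, $\zeta=\langle z^2\rangle$. Then $I_1/I_0=-2\delta$ and $I_2/I_0=\langle Q\rangle$, where $Q=(4z^2-2z_x)^2-48\gamma z^2+6\gamma^2$. Using $z_x=\gamma+j$ and $N_x=j+V_{xx}$, direct expansion gives $\Omega_x=2zj$, $U_x=\eta$ and
\[
Q=4z\eta+2\Theta\Xi+\mathcal D\big(\Theta_x+(N-3z)\Theta\big),\qquad\Xi=j+2\Theta+\tfrac12\mathcal D(3z-N),\qquad-\mathcal Dz=\Theta+\Psi.
\]
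Hence $\langle\Xi\rangle=\bar j-2\delta$ and $\langle z\eta\rangle=\Cov(U,\Theta+\Psi)$. It follows that
\begin{equation}
\frac{I_2}{2I_0}=2\delta^2-\delta\bar j+2\Cov(U,\Psi)+\tfrac12\Cov(\Theta,\Omega+N^2-V_{xx}).\label{eq:cov}
\end{equation}
From $\langle\mathcal DN_0\rangle=\langle\mathcal Dz\rangle=0$ we also get
\begin{equation}
\bar j=\langle(3z+N)N_0\rangle,\qquad\bar j+\delta=\langle z^2+Nz\rangle\in[\zeta,2\zeta].\label{eq:means}
\end{equation}

\emph{Step 3: a lower bound on the covariances.} By Chebyshev's inequality, nondecreasing functions have nonnegative covariance. Since $U_x\geq0$ and $\Psi_x=(2z+N)z_x+zV_{xx}+\eta\geq0$, the first covariance in (\ref{eq:cov}) is nonnegative.

As $(j/v_2)_x=\xi/v_2\geq0$, the functions $z_x/v_2=\mu+j/v_2$ and $j/z_x$ are nondecreasing. So is $N_0/z$, and $N_0/z\leq j/z_x$. Thus $\Omega-zN_0$, whose derivative is $zj-z_xN_0$, is nondecreasing. The same is true of $N^2-NN_0=NV_x$, of $-V_{xx}$, and of $\Theta-2z^2$. Therefore
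\[
\tfrac12\Cov(\Theta,\Omega+N^2-V_{xx})\geq\Cov(z^2,zN_0+NN_0).
\]

Under $\langle\cdot\rangle$, the variable $z$ has density proportional to $v_2P/(z_x/v_2)$. This is nonincreasing, because $(\log v_2P)_x=-z-N$. So the law of $z$ is a mixture of uniform laws on intervals $[0,S]$, and $\langle z^k\rangle=\E S^k/(k+1)$. It follows that $\langle z^4\rangle\geq\frac95\zeta^2$ and $\langle z^3\rangle\geq\frac32\zeta\langle z\rangle$.

Apply Chebyshev's inequality to $z^2$ and $N_0/z$ under the extra weight $z^2$, and to $z^2$ and $NN_0/z$ under the extra weight $z$. This gives
\[
\langle z^2\cdot zN_0\rangle\geq\tfrac95\zeta\langle zN_0\rangle,\qquad\langle z^2\cdot NN_0\rangle\geq\tfrac32\zeta\langle NN_0\rangle.
\]
By (\ref{eq:means}),
\[
\Cov(z^2,zN_0+NN_0)\geq\zeta\big(\tfrac45\langle zN_0\rangle+\tfrac12\langle NN_0\rangle\big)\geq\tfrac4{15}\zeta\bar j\geq\tfrac2{15}\bar j(\bar j+\delta).
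\]
Inserting this in (\ref{eq:cov}),
\[
\frac{I_2}{2I_0}\geq\frac{30\delta^2-13\delta\bar j+2\bar j^2}{15}\geq\frac{(\delta+\bar j)^2}{45}\geq\frac{\zeta^2}{45}.
\]
The middle inequality holds because $89\delta^2-41\delta\bar j+5\bar j^2$ is positive definite. Since $\zeta=\int v_3^2P/(4I_0)$, we have proved
\begin{equation}
I_0I_2\geq\frac1{360}\Big(\int v_3^2P\,dx\Big)^2.\label{eq:convex}
\end{equation}

\emph{Step 4: the case $\mu(t)=A/s$.} Under $\langle\cdot\rangle$, the variable $v_1\in(0,1)$ has density proportional to $v_2P$. As a function of $v_1$, the positive function $v_2$ has slope $-2z$ and is therefore concave. So $v_2P/(1-v_1)$ is nondecreasing. Comparison with the density $2(1-v_1)$ gives $\langle v_1^2\rangle\geq\frac16$. Since $z\geq\mu v_1$, we get $\zeta\geq A^2/(6s^2)$.

Let $T=s^2/A$. On $[t,t+T]$ the function $\mu$ increases by at most $1/s$, and $v_2\leq6c_2A/s$. Between jumps $\mathcal Lj\leq-2j^2$. Comparison with $1/(2(t+T-r))$ plus the accumulated jumps gives
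\[
\sup_xj(t,x)\leq\frac1{2T}+\frac{6c_2A}{s^2}=\Big(\frac12+6c_2\Big)\frac A{s^2}.
\]
By (\ref{eq:means}) and the choice of $A$, $\delta\geq\zeta-\bar j\geq1/(2s^2)$. This is (c).

\emph{Step 5: removing the approximation.} Let the step functions converge to $\mu$ in $L^1$, and let $\beta\to\infty$. By (F1) and interpolation, the derivatives $v_k(t,\cdot)$ converge uniformly. By (F4), $P(t,\cdot)$ converges pointwise. Comparing $v$ with affine solutions by (F3) and interpolating gives exponential decay of $v_2,v_3,v_4$, uniformly in the approximation. So (\ref{eq:convex}), (c) and the bounds on $P$ pass to the limit.

For the terminal condition $|x|$, the same comparison gives the Gaussian bounds in (a). Together with $\int v_2\,dx=2$, they show that $v_2$ falls from at least $c/s$ to half of that within distance $Cs$, and that $\int v_2^2\geq c/s$. Hence $\int v_3^2P\geq cP(t,0)/s^3$ and $I_0\asymp P(t,0)/s$. Now (b) follows from (\ref{eq:convex}).
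\end{proof}

\section{Reaching the storage capacity}\label{sec:reach}

Let $\kappa\geq0$ and define $\Lambda$ by $\Phi(-\Lambda)=f$. We call $(q,L,\nu)$ \emph{admissible} if
\begin{equation}
|L-\kappa-\Lambda|\leq1,\qquad e^{-\Lambda^2}\leq s_0:=\sqrt{1-q}\leq e^{-\Lambda},\qquad\nu=2\mu/L\ \mbox{ with $\mu$ as in (\ref{eq:mu})}.\label{eq:adm}
\end{equation}
Then $\nu\leq\bar\nu:=2A/(Ls)$ and $L\int_t^1\nu\leq4As$. By (F2), $|u_k|\leq C_kLs^{1-k}$. Define
\[
a=\E u_3^2,\qquad b=2\E[u_2^3+u_2^2/\ell],\qquad R=\E[u_2+\ell u_2^2],\qquad R_*=-\kappa\E u_1,
\]
\[
J=\E\big[u_4^2-12\nu u_2u_3^2+6\nu^2u_2^4-6\nu^2u_2^2/\ell^2\big].
\]
By (\ref{eq:ito}), $R_*$ does not depend on $t$, and wherever $\nu$ is continuous,
\begin{equation}
(\ell^2\E u_2^2)'=\ell R'=\ell^2(a-\nu b),\qquad\quad a'-\nu b'=J\ \mbox{ if }a=\nu b.\label{eq:ode}
\end{equation}
So the middle equation of (\ref{eq:stat}) requires $\nu=a/b$, the analogue of a known formula for the SK model \cite{AC}. This quotient increases when $J>0$.

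\subsection{Estimating $R$, $a-\nu b$ and $J$}

In this subsection $o(1)$ refers to $f\to0$. It is uniform in $\kappa\geq0$, in the admissible triple, and in $t\in[q,1)$. Put
\[
\omega=(1+\kappa)^2s,\qquad\sigma=\varphi(\kappa)/\sqrt\pi,\qquad\bar s=s\log^{2/3}(1/s).
\]
We have $L\to\infty$, $s\to0$ and $L\leq(1+\kappa)(1+\log(1/s))$. Hence $L^2s^{1+c}=o(\omega)$ for every fixed $c>0$. Let $p(t,\cdot)$ be the density of $Y_t$, and put
\[
K_i=\tfrac14L^2p(q,L)I_i\quad(i=0,1,2),\qquad x=y-L-\int_t^1\mu .
\]

\begin{lemma}\label{lem:est}
For $|y-L|\leq\bar s$ we have $p(t,y)=(1+o(1))\,p(q,L)P(t,x)$. Moreover,
\begin{align}
\ell R&=K_0-\sigma s+o(K_0+\omega),\label{eq:e0}\\
s^2(a-\nu b)&=s^2K_1+\sigma s/2+o(K_0+\omega),\label{eq:e1}\\
s^4J&=s^4K_2+\sigma s/4+o(K_0+\omega).\label{eq:e2}
\end{align}
\end{lemma}
\begin{proof}
We split the line into the two windows $|y|\leq\bar s$ and $|y-L|\leq\bar s$, and the rest. Throughout, $2\leq k\leq4$.

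\emph{The solution away from the windows.} The three branches of $g$ extend to exact solutions of (\ref{eq:pde}):
\[
0,\qquad-\frac{y^2}{2\ell(t)}-\frac12\int_t^1\frac{dr}\ell,\qquad-\frac{L^2}2.
\]
Compare $u$ with the branch containing $y$, as in (F3). For the quadratic branch the drift is at most $\nu(L+|X-y|)$. In each case Gronwall's inequality gives
\begin{equation}
\max_{t\leq r\leq1}|X_r-y|\leq C\big(s+\max_{t\leq r\leq1}|W_r-W_t|\big).\label{eq:disp}
\end{equation}
If $y$ is at distance at least $\bar s/2$ from $\{0,L\}$, the difference is therefore $O(Ls^{N})$ for every $N$. By interpolation, outside the windows $u_k$ equals the $k$th derivative of the branch up to $O(Ls^{100})$.

\emph{The solution near $0$.} Let $\hat u=-\frac12\E(y+sZ)_+^2$, which solves the backward heat equation. The difference $d=u-\hat u$ satisfies
\[
\partial_td+\tfrac12d_{yy}+\tfrac\nu2(u_1+\hat u_1)d_y=-\tfrac\nu2\hat u_1^2,\qquad|d(1,y)|\leq y^2{\bf 1}\{y>L\}.
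\]
Here $|\hat u_1|\leq|y|+s$, and (\ref{eq:disp}) holds again for $|y|\leq2\bar s$. So $|d|\leq C\bar s^2\int_t^1\nu+O(s^{100})\leq Cs^{2.9}$ there. By interpolation,
\begin{equation}
s^{k-2}u_k=-\Phi^{(k-2)}(y/s)+O(Ls^{0.8})\qquad(|y|\leq\bar s).\label{eq:hinge}
\end{equation}

\emph{The solution near $L$.} Let $u^0$ solve (\ref{eq:pde}) with the terminal condition $g^0=-L^2/2+L(L-y)_+$. Substitution shows that $u^0=\frac L2(v(t,x)-x)$ up to a function of $t$. Since $0\leq g^0-g\leq(y-L)^2/2$, (F3) gives, for all $y$,
\begin{equation}
|u-u^0|\leq C\big((y-L)^2+s^2\big).\label{eq:u0}
\end{equation}
By interpolation,
\begin{equation}
s^{k-1}u_k=\tfrac L2\big(s^{k-1}v_k(t,x)+O(s^{0.8})\big)\qquad(|y-L|\leq\bar s).\label{eq:kink}
\end{equation}

\emph{The density.} Let $|y-L|\leq\bar s$. The number $P(t,x)$ is given by (F4) with $u^0$ in place of $u$ and with initial data $1$. Let $\mathbb Q$ be Wiener measure tilted by the exponential in that formula. The Malliavin derivative of the exponent at time $\theta$ is at most $L\nu(t-\theta)$ in absolute value. By the Clark--Ocone and Girsanov theorems, under $\mathbb Q$ the path $W$ is a Brownian motion $W'$ plus a drift obeying the same bound. Hence
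\[
|\tilde Y_r-L|\leq\bar s+4A\sqrt{1-r}+|W'_{t-r}|.
\]

Write $p(t,y)/(p(q,L)P(t,x))=\E_{\mathbb Q}e^D$, where $e^D$ is the ratio of the two integrands. The density $p(q,\cdot)$ is normal with mean $\kappa$ and variance $q$. The quantities $\Lambda\bar s$, $\Lambda s_0$, $\nu(t)\bar s^2$ and $\epsilon:=\int_{[q,t]}(1-r)d\nu(r)\leq\int_q^1\nu$ are all $o(1)$. So (\ref{eq:u0}) gives
\[
|D|\leq o(1)+C\Big(\Lambda|W'_{t-q}|+|W'_{t-q}|^2+\int_{[q,t]}|W'_{t-r}|^2d\nu(r)\Big).
\]
By Jensen's inequality, each fixed exponential moment of the last integral is at most that of $\epsilon Z^2$. H\"older's inequality now gives $\E_{\mathbb Q}e^{|D|}=1+o(1)$, which proves the first assertion.

For $|y|\leq\bar s$, use (F4) without tilting, together with the bound $|u|\leq C(y^2+s^2)$ from (F3). The same estimate gives $p(t,y)=\varphi(\kappa)+o(1)$.

\emph{The expectations.} Note that $s^2\nu$ and $\ell-1$ are $O(s/L)$.

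Outside the windows, $\ell u_2\in\{0,-1\}$ and $u_3=u_4=0$, up to $O(Ls^{100})$. This region therefore contributes $o(\omega)$ to each of (\ref{eq:e0})--(\ref{eq:e2}).

In the window at $0$, the terms containing $\nu$ and the errors in (\ref{eq:hinge}) contribute $O(L^2s^{0.8}\bar s)=o(\omega)$. The remaining terms give $(\varphi(\kappa)+o(1))s$ times, respectively,
\[
\int\Phi(1-\Phi)=\frac1{\sqrt\pi},\qquad\int\varphi^2=\frac1{2\sqrt\pi},\qquad\int(\varphi')^2=\frac1{4\sqrt\pi}.
\]

In the window at $L$, use (\ref{eq:kink}), $L\nu/2=\mu$, and Lemma \ref{lem:sk}(a). The errors in (\ref{eq:kink}) contribute $O(K_0s^{0.8}(\bar s/s)e^{A\bar s/s})=o(K_0)$. The same bound covers the term $u_2$ in $R$, the terms $\nu u_2^2/\ell$ and $\nu^2u_2^2/\ell^2$, and the replacement of $\ell$ by $1$. Each remaining monomial, with its power of $s$, has absolute integral $O(K_0)$ against $p(q,L)P$. Only $o(K_0)$ of that integral lies outside the window. These monomials therefore give $K_0$, $s^2K_1$ and $s^4K_2$ up to $o(K_0)$.
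\end{proof}

In particular $p\leq C$ in the window at $L$. Hence $\PP(Y_1=L)\leq C\bar s+O(s^{100})$, and letting $t\to1$ shows that $\PP(Y_1=L)=0$.

\begin{lemma}\label{lem:signs}
There is an absolute constant $f_0>0$ such that the following hold for $f\leq f_0$, $\kappa\geq0$ and every admissible triple.
\begin{enumerate}
\item[(a)] $R(q)>R_*$ if $s_0=e^{-\Lambda^2}$, and $R(q)<R_*$ if $s_0=e^{-\Lambda}$.
\item[(b)] $\PP(Y_1>L)>f$ if $L=\kappa+\Lambda-1$, and $\PP(Y_1>L)<f$ if $L=\kappa+\Lambda+1$.
\item[(c)] If $t\in[q,1)$ and $R(t)=R_*$, then $J(t)>0$. If in addition $\nu(t)=\bar\nu(t)$, then $a(t)<\nu(t)b(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|Y_1-\kappa-W_1|\leq4As_0<1$, which proves (b). Considering the event $2\leq W_1\leq3$ shows that $-\E u_1=\E[Y_1;0<Y_1<L]\geq c(1+\kappa)$. Therefore
\begin{equation}
c\kappa(1+\kappa)\leq R_*\leq L^2,\qquad\ell R_*+\sigma s\geq c\omega.\label{eq:Rstar}
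\end{equation}

At time $q$ we have $K_0\asymp L^2p(q,L)/s_0$ and $p(q,L)=e^{-\Lambda^2/2+O(\Lambda)}$. So $K_0/L^2\to\infty$ if $s_0=e^{-\Lambda^2}$, while $K_0=o(\omega)$ if $s_0=e^{-\Lambda}$. Now (a) follows from (\ref{eq:e0}) and (\ref{eq:Rstar}).

If $R(t)=R_*$, then (\ref{eq:e0}) and (\ref{eq:Rstar}) give
\begin{equation}
K_0=(1+o(1))(\ell R_*+\sigma s)\geq c\omega.\label{eq:K0}
\end{equation}
All error terms in Lemma \ref{lem:est} are then $o(K_0)$. By (\ref{eq:e2}) and Lemma \ref{lem:sk}(b), $J(t)>0$. If also $\nu(t)=\bar\nu(t)$, then (\ref{eq:e1}), Lemma \ref{lem:sk}(c) and $\sigma s\leq(1+o(1))K_0$ give $s^2(a-\nu b)\leq-K_0/2+o(K_0)<0$.
\end{proof}

\subsection{Constructing the order parameter}

\begin{lemma}\label{lem:exist}
For $\kappa\geq0$ and $0<f\leq f_0$ there is a stationary $(\alpha_*,q,L,\nu)$ such that $(q,L,\nu)$ is admissible and $\nu$ is continuously differentiable on $[q,1)$ with $\nu'>0$.
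\end{lemma}
\begin{proof}
The nondecreasing functions $\mu$ with $0\leq\mu\leq A/s$ form a compact convex subset of $L^1[0,1]$. Take its product with the intervals for $s_0$ and $L$ in (\ref{eq:adm}). Each point of the product defines an admissible triple, with $\nu=(2\mu/L){\bf 1}_{[q,1)}$. We have $a>0$, because $p>0$ and $u(t,\cdot)$ is bounded and not constant. Put
\[
\varrho=\frac a{\max\{b,a/\bar\nu\}}\leq\bar\nu.
\]
Map $(\mu,s_0,L)$ to
\[
\tilde\mu(t)=\frac L2{\bf 1}\{t\geq q\}\max_{q\leq r\leq t}\varrho(r),\qquad\tilde s_0=\big[s_0+R(q)-R_*\big],\qquad\tilde L=\big[L+\PP(Y_1>L)-f\big],
\]
where the brackets denote the nearest point of the relevant interval.

This map is continuous. Indeed, along a convergent sequence of arguments, (F1) and interpolation make each $u_k$ converge uniformly on $[0,t]\times\mathbb R$ for $t<1$. The paths $Y$ then converge on $[0,t]$ by Gronwall's inequality, and the total drift after time $t$ is at most $4As$. So $a$, $b$ and $R$ converge locally uniformly and $Y_1$ converges. We also know that $\PP(Y_1=L)=0$.

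By Schauder's theorem there is a fixed point. There $\nu$ is the running maximum of $\varrho$. So $\nu$ is continuous on $[q,1)$, and $a,b$ are $C^1$ on that interval. Lemma \ref{lem:signs}(a,b) shows that $s_0$ and $L$ are interior points. Hence
\[
R(q)=R_*,\qquad\PP(Y_1>L)=f.
\]

We claim that $\nu=\varrho$ and $R=R_*$ on all of $[q,1)$. Both equalities hold at $q$, and they are closed conditions. Suppose they hold at $t$. If $\varrho(t)=\bar\nu(t)$, then $a\geq\nu b$ at $t$, contradicting Lemma \ref{lem:signs}(c). So $b>0$ and $\varrho=a/b$ near $t$. By (\ref{eq:ode}) and Lemma \ref{lem:signs}(c), $\varrho'(t)=J/b>0$. Hence $\nu=\varrho$ on a right neighborhood of $t$, and there $R'=0$ by (\ref{eq:ode}). This proves the claim and shows that $\nu'>0$. By (\ref{eq:ode}), $\ell^2\E u_2^2$ is a positive constant on $[q,1)$, which we call $1/\alpha_*$.

It remains to check the first equation of (\ref{eq:stat}). We have $\frac d{dt}\E[Mu_1]=R$, and at time $1$ the product $Mu_1=\tau(Y_1)g'(Y_1)$ vanishes. Gaussian integration by parts at time $q$ gives
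\[
0=\E[M_qu_1]+(1-q)R_*=\kappa\E u_1+q\E u_2+\ell\E u_1^2+(1-q)R_* .
\]
Substitute $\kappa\E u_1=-R_*$ and $\E u_2=R_*-\ell\E u_2^2$. This leaves $\E u_1^2=q\E u_2^2$ at time $q$, as required.
\end{proof}

\subsection{The storage capacity and the optimal memories}

Combining Lemmas \ref{lem:verify} and \ref{lem:exist} gives the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $f_0>0$ with the following property. For every $\kappa\geq0$ and $0<f\leq f_0$, the system (\ref{eq:stat}) has a solution in which $\nu$ vanishes on $[0,q)$ and is continuous and strictly increasing on $[q,1)$. Its load $\alpha_*=\alpha_*(\kappa,f)$ satisfies:
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_*$, then (\ref{eq:prob}) is infeasible with high probability.
\item[(b)] If $\alpha<\alpha_*$, then a polynomial-time algorithm solves (\ref{eq:prob}) with high probability.
\end{enumerate}
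Consequently, for every $\alpha<\alpha_*(\kappa,f_0)$ and $\epsilon>0$, a polynomial-time algorithm finds with high probability a unit vector $\hat\x$ with $\err(\hat\x)\leq\min_\x\err(\x)+\epsilon$.
\end{theorem}
\begin{proof}
The solution is given by Lemma \ref{lem:exist}, and (a) follows from (\ref{eq:lb}).

Part (b) needs a small perturbation, because the limiting law of the stabilities has an atom at $\kappa$. Let $\alpha_\epsilon$ be the load given by Lemma \ref{lem:exist} for $(\kappa+\epsilon,f-\epsilon)$. At load $\alpha_*$ and margin $\kappa-\epsilon$, the algorithm of Lemma \ref{lem:verify} for $(\kappa,f)$ has error at most $f+o_P(1)$. Compare this with (\ref{eq:lb}) for the perturbed solution. By admissibility, its $L$ and $\ell$ stay bounded above and below as $\epsilon\to0$. We get $1/\alpha_\epsilon\leq1/\alpha_*+O(\epsilon)$.

Given $\alpha<\alpha_*$, we can thus fix $\epsilon$ with $\alpha_\epsilon>\alpha$. Append independent Gaussian rows to reach the load $\alpha_\epsilon$, shuffle the rows, and run the algorithm for $(\kappa+\epsilon,f-\epsilon)$. At most a fraction $f-\epsilon+o_P(1)$ of all rows have $H_i\x\leq\kappa$. The original rows form a uniformly random subset, independent of the shuffled matrix and of the output. So the same bound holds among them, which proves (b).

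For the last assertion, let $f_*=\inf\{f\in(0,f_0]:\alpha<\alpha_*(\kappa,f)\}$. By (b), errors arbitrarily close to $f_*$ are attained in polynomial time. For $0<f<f_*$ we have $\alpha\geq\alpha_*(\kappa,f)$, and (\ref{eq:lb}) gives $\min\err\geq f-o_P(1)$.
\end{proof}

At load $\alpha_*$ the minimal error tends to $f$, by (\ref{eq:lb}) and by (b) applied after discarding a small fraction of the rows. Hence our $(L,\nu)$ gives the best bound on the error available from Lemma \ref{lem:upper}. In other words, it optimizes the zero-temperature Parisi functional, and it has the shape proposed in \cite{GR}. It also describes the optimal memories.

\begin{theorem}\label{thm:stab}
Let $\kappa\geq0$, $0<f\leq f_0$ and $\alpha=\alpha_*(\kappa,f)$. For any unit vectors $\x=\x(H)$ with $\err(\x)\leq f+o_P(1)$, the empirical distribution of the stabilities converges weakly, in probability, to the law of $\kappa-\tau(Y_1)$. This law gives no mass to $[\kappa-L,\kappa)$. As $\epsilon\to0$, its mass in $[\kappa-L-\epsilon,\kappa-L)$ is of exact order $\epsilon^2$ if $\kappa>0$, and of exact order $\epsilon^3$ if $\kappa=0$.
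\end{theorem}
\begin{proof}
Let $\chi$ be bounded and Lipschitz. Lemma \ref{lem:upper} for $\epsilon\chi$, together with (\ref{eq:value}) and (F3), gives
\[
\frac1m\sum_i\chi(\kappa-H_i\x)\leq\frac1\epsilon\E(g^{\epsilon\chi}-g)(X_1^\epsilon)+o_P(1).
\]
As $\epsilon\downarrow0$, we have $X_1^\epsilon\to Y_1$ by the continuity argument in Lemma \ref{lem:exist}. The functions $(g^{\epsilon\chi}-g)/\epsilon$ are uniformly bounded and tend to $\chi\circ\tau$ locally uniformly away from $L$. So the expectation term tends to $\E\chi(\tau(Y_1))$. Using both $\chi$ and $-\chi$ proves the convergence.

The mass in question is $\PP(L<Y_1\leq L+\epsilon)$. Constants may now depend on $\kappa$ and $f$, and we take $f_0$ so small that the relative errors in Lemma \ref{lem:est} and (\ref{eq:K0}) are below $\frac12$. Choose $t$ with $s=\epsilon/(24A)$. By (\ref{eq:Rstar}) and (\ref{eq:K0}), $K_0\asymp\kappa+s$. Hence $P(t,0)\asymp s(\kappa+s)$.

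The drift after time $t$ is at most $\epsilon/6$. So the event occurs if $Y_t-L\in[\epsilon/3,2\epsilon/3]$ and $|W_1-W_t|<\epsilon/6$. This has probability at least $cs^2(\kappa+s)$. Conversely, the event forces $|W_1-W_t|\geq|Y_t-L|-28As$. In the window at $L$ we have $p(t,y)\leq CP(t,0)e^{A|y-L|/s}$, and the rest of the line contributes $O(s^{100})$. This gives the matching upper bound.
\end{proof}

For comparison, the replica symmetric theory assigns this interval a mass of order $\epsilon$.

\section{Large error fractions}\label{sec:large}

We now show that for a broad class of algorithms some restriction on $f$ is necessary. Call an algorithm \emph{stable} if for every $\epsilon>0$ there is $\rho<1$ with the following property. Whenever two standard Gaussian matrices have a fixed entrywise correlation in $[\rho,1]$, the two outputs, computed with the same random seed, are within distance $\epsilon$ with high probability. We use the overlap gap method, as in \cite{GJ,GKPX}. Let $\psi(a)=a\log a-a+1$.

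\begin{theorem}\label{thm:hard}
Let $\kappa$ be sufficiently large, $\bar p=\Phi(-\kappa)$ and $f=1-2\bar p$. Suppose that $0.8\log\kappa\leq\alpha\bar p\,\psi(2)\leq0.9\log\kappa$. Then (\ref{eq:prob}) is feasible with high probability, but no stable algorithm solves it with high probability.
\end{theorem}
\begin{proof}
Here $o(1)$ refers to $\kappa\to\infty$, taken after $n\to\infty$. Let $S(\x)$ count the rows with $H_i\x\geq\kappa$, and define $S'$ in the same way for a correlated copy $H'$. Suppose that $H_i\x$ and $H_i'\x'$ have correlation $r$. By considering their sum, both exceed $\kappa$ with probability at most $\bar pe^{-\kappa^2(1-r)/4}$. Markov's inequality for $a^{S+S'}$ gives, for $1\leq a\leq3$,
\begin{equation}
\PP\big(S(\x)\geq am\bar p,\ S'(\x')\geq am\bar p\big)\leq\exp\big\{-2m\bar p\,\psi(a)+4m\bar pe^{-\kappa^2(1-r)/4}\big\}.\label{eq:pair}
\end{equation}

\emph{Feasibility.} Let $\mathcal V$ be the measure of the set where $S\geq2.01m\bar p$. Binomial large deviations give $\E\mathcal V=e^{-m\bar p\psi(2.01)+o(1)n}\geq\kappa^{-0.93n}$. Pairs at distance at most $\kappa^{-0.95}$ have measure at most $\E\mathcal V$, so they contribute at most $(\E\mathcal V)^2$ to $\E\mathcal V^2$. By (\ref{eq:pair}), the other pairs contribute at most $e^{o(1)n}(\E\mathcal V)^2$. Hence $S_*=\max_\x S(\x)$ is at least $2.01m\bar p$ with probability at least $e^{-n}$.

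The variable $S_*$ is the size of a largest feasible subsystem, so it is self-bounding. Thus its variance is at most $\E S_*$, and $\PP(S_*\geq\E S_*+t)\leq e^{-t^2/(2\E S_*+t)}$ \cite{BLM}. Since $m\bar p/n$ is large, we must have $\E S_*\geq2.005m\bar p$. So $S_*\geq2m\bar p$ with high probability.

\emph{Forbidden distances.} Put $\kappa'=\kappa-1/(\kappa\sqrt{\log\kappa})$, so that $\Phi(-\kappa')=(1+o(1))\bar p$. Call a unit vector a near-solution if it satisfies at least $1.99m\Phi(-\kappa')$ rows at margin $\kappa'$. With high probability all rows have norm at most $2\sqrt n$. On that event, move a solution to a uniform point of the cap of radius $1/(\kappa\log\kappa)$ around it. By Chebyshev's inequality, each satisfied row drops below $\kappa'$ with probability $O(1/\log\kappa)$. So at least half of the cap, a set of measure $\kappa^{-(1+o(1))n}$, consists of near-solutions.

Let $H$ and $H'$ have a fixed correlation in $[0,1]$. Suppose they have solutions at a distance in $[\kappa^{-1/2},2\kappa^{-1/2}]$. Then the pairs of near-solutions at a distance in $[\frac12\kappa^{-1/2},3\kappa^{-1/2}]$ have measure at least $\kappa^{-(2+o(1))n}$. By (\ref{eq:pair}) at margin $\kappa'$ and $\psi(1.99)\geq0.98\psi(2)$, their expected measure is at most $\kappa^{-(0.5+1.56-o(1))n}$. By Markov's inequality, with high probability no such pair of solutions exists. If $H$ and $H'$ are independent, then $r=0$, and the same argument excludes every distance up to $2\kappa^{-1/2}$.

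Now run a stable algorithm on $H\cos\theta+H'\sin\theta$, with $H'$ independent of $H$ and $\theta$ in a fine fixed grid of $[0,\pi/2]$. If it succeeded with high probability, it would succeed at all grid points, and consecutive outputs would be within $\kappa^{-1/2}$. The distance from the first output starts at $0$ and ends above $2\kappa^{-1/2}$. It would therefore enter the forbidden interval, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conc}

Allowing a small fraction of errors makes the training of a spherical perceptron a combinatorial problem with continuously broken replica symmetry. We have shown that it nevertheless creates no gap between what can be stored and what can be stored efficiently, at any nonnegative margin. The same analysis gives the distribution of stabilities of all optimal memories, with an exponent that changes at $\kappa=0$. At large margins and error fractions close to one, a gap does appear for stable algorithms.

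Our results concern Gaussian patterns, and we make no claim about binary ones. The proof gives no useful numerical value of $f_0$, and it does not locate the boundary between the regimes of Theorems \ref{thm:main} and \ref{thm:hard}. In particular, it remains open whether at $\kappa=0$ the capacity can be reached in polynomial time for every $f<1/2$. Lemma \ref{lem:verify} does not need $f$ to be small, so the essential step would be to solve (\ref{eq:stat}) with a nondecreasing $\nu$ in that range.

\end{document}
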